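\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ep}{\mathbb E_\psi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\polylog}{polylog}

\title{Clustering Spherical Gaussians at the Low-Degree Threshold}
\author{Claude}
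\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples an efficient algorithm needs to cluster a mixture of $k$ identity-covariance Gaussians in $\R^d$. The means are arbitrary points at pairwise distance at least $\Delta$, each component has weight $\Omega(1/k)$, and $\Delta$ lies between a fixed polylogarithm and the single-linkage threshold $d^{1/4}$. Our contributions are the following.
\begin{itemize}
\item \textbf{At least as many dimensions as components:} For $d\ge k$, a polynomial-time spectral algorithm recovers the clusters exactly from $\tilde O(k^2d/\Delta^4+k^4/\Delta^8)$ samples. This proves a conjecture of Carpentier and Verzelen. For $d<k$ the same algorithm proves their second conjecture, that $k^3d$ samples suffice. Earlier algorithms for arbitrary means below separation $\min(k,d)^{1/4}$ use a large unspecified polynomial number of samples.
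\item \textbf{More components than dimensions:} For each fixed $m=\lceil\log k/\log d\rceil$, a polynomial-time algorithm succeeds with
\[
k^2\cdot\max\Big\{\big(d/\Delta^4\big)^{m},\ \big(k^{1/m}/\Delta^4\big)^{m+1}\Big\}
\]
samples, up to a subpolynomial factor.
\end{itemize}
Both bounds match lower bounds against low-degree polynomials, up to the same kind of factors, when $\Delta$ is a polylogarithmic factor below $d^{1/4}$ and $k$ is at least polylogarithmic. Such lower bounds are due to Even, Giraud and Verzelen and to Carpentier and Verzelen. We include a short proof covering this whole range.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

This paper is about the amount of data that polynomial-time algorithms need for the following task.
\begin{quote}
\textbf{Clustering a $\Delta$-separated spherical mixture:} We observe $X_1,\dots,X_n\in\R^d$. Each was drawn from one of $\cN(\mu_1,\Id),\dots,\cN(\mu_k,\Id)$, each component supplied about $n/k$ of them, and $\|\mu_i-\mu_j\|\ge\Delta$ for $i\neq j$. Decide which observations came from the same component.
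\end{quote}
If $\Delta$ exceeds $d^{1/4}$ by a logarithmic factor, thresholding pairwise distances (single-linkage clustering) solves the problem for any $n$. Vempala and Wang \cite{VW02} replaced $d^{1/4}$ by $k^{1/4}$ using principal component analysis. That bound stood until Hopkins and Li \cite{HL18}, concurrently with \cite{KSS18,DKS18}, reached separation $k^\gamma$ for every $\gamma>0$. Liu and Li \cite{LL22} then reached polylogarithmic separation in polynomial time.

These results show that the single-linkage barrier can be crossed, but they leave open what crossing it costs. The algorithm of \cite{HL18} takes $k^{O(1)}d^{O(1/\gamma)}$ samples, and that of \cite{LL22} takes $(dk)^C$ for a large unspecified $C$. With unlimited computation, about $k+kd/\Delta^4$ samples are enough \cite{EGV24}.

Lower bounds against low-degree polynomials suggest that the answer lies in between. For $d\ge k$ they require $k^2d/\Delta^4$ samples \cite{EGV24,EGV25} and also $k^4/\Delta^8$ samples \cite{CV26a}. Carpentier and Verzelen matched the latter bound for the particular random means used to prove it. They conjectured that the sum of the two bounds suffices for \emph{all} means \cite[Conjecture 1]{CV26a}. For $d<k$ they conjectured that $k^3d$ samples suffice at subpolynomial separation \cite{CV26c}.

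We prove both conjectures. We also find an algorithm that meets the low-degree threshold for all polynomial relations among $k$, $d$ and $\Delta$.

\subsection{Results}

Let $m=\lceil\log k/\log d\rceil$ be the least integer with $d^m\ge k$, and set
\begin{equation}\label{eq:nstar}
n^*(k,d,\Delta)=k^2\cdot\max\left\{\Big(\frac{d}{\Delta^4}\Big)^{m},\ \Big(\frac{k^{1/m}}{\Delta^4}\Big)^{m+1}\right\}.
\end{equation}
In both algorithmic theorems, $\polylog(nd)\le\Delta\le d^{1/4}$ and every component supplies $\Omega(n/k)$ of the samples. Apart from separation, nothing is assumed about the means.

\paragraph{At least as many dimensions as components.}
Here $m=1$, so $n^*=\max\{k^2d/\Delta^4,\,k^4/\Delta^8\}$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro1}
For all $k$ and $d$, an algorithm running in time $(nd)^{O(1)}$ recovers the clusters exactly, with high probability, whenever
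\[
n\ \ge\ \polylog(nd)\cdot\Big(\frac{k^2d}{\Delta^4}+\frac{k^3\min(k,d)}{\Delta^8}\Big).
\]
\end{theorem}

In the setting emphasized in \cite{HL18}, where $d=k$ and $\Delta=k^\gamma$ with $0<\gamma\le1/4$, the bound is $\tilde O(k^{4-8\gamma})$. The exponents in the running time and in the polylogarithm are absolute constants. The algorithm uses eigenvector computations and random sampling, and solves no semidefinite program.

Separation is needed only to turn estimates into clusters. For $d\le k$, the main routine takes any balanced mixture, separated or not, and returns a list with a point within $\Delta$ of every mean.

\paragraph{More components than dimensions.}
For $d<k$, Theorem~\ref{thm:intro1} gives the conjectured bound $k^3d$ at polylogarithmic separation. That bound can usually be improved.

\begin{theorem}[Informal, see Theorem~\ref{thm:many}]\label{thm:intro2}
For each fixed $m\ge2$, a polynomial-time algorithm recovers the clusters exactly, with high probability, whenever $n\ge n^*(k,d,\Delta)\cdot\exp\big(O((\log\log nd)^2)\big)$.
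\end{theorem}

At subpolynomial separation, $n^*$ is $k^2\max\{d^m,k^{1+1/m}\}$ up to subpolynomial factors. This is polynomially smaller than $k^3d$ whenever $\log k/\log d$ is a fixed non-integer. For example, it is $k^{7/2}$ throughout $k^{1/2}\le d\le k^{3/4}$.

\paragraph{The matching lower bound.}
\begin{theorem}[Informal, see Corollary~\ref{cor:lower}]\label{thm:intro3}
Fix $m$ and let $\max(2,\log k)\le D\le k-4$. Suppose $1\le\Delta^4\le d/D^{C}$ and $n\le n^*(k,d,\Delta)/D^{C}$, where $C$ depends on $m$. There is a random uniform mixture of $2k$ Gaussians, $\Delta$-separated with high probability, for which no degree-$D$ polynomial of the data predicts whether two given samples share a component noticeably better than a constant does.
\end{theorem}

We do not claim Theorem~\ref{thm:intro3} as a new phenomenon (see the next subsection). We include it because a short argument gives one statement that covers the range of our algorithms. Low-degree lower bounds are evidence of hardness and do not rule out all efficient algorithms. Subject to that caveat, the picture for $d=k$ is complete up to logarithms. The sample complexity jumps from $k$ to $k^2$ as $\Delta$ falls below $k^{1/4}$, and then grows as $k^4/\Delta^8$.

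\subsection{Related work}

\paragraph{Algorithms for separated mixtures.}
The algorithmic study of separated mixtures began with Dasgupta \cite{Das99}. Separation of order $\sqrt{\log k}$ is the limit for learning the means from polynomially many samples \cite{RV17}. The closest algorithm to ours is that of Liu and Li \cite{LL22}, generalized by Diakonikolas and Kane \cite{DK24}. We take from them the idea of learning the span of the tensors $\mu_i^{\otimes q}$ one order at a time and storing it as a chain of projections. Their algorithms tolerate a smaller power of the logarithm in the separation than ours, but they do not aim at the exponent of the sample size. Polynomial-time density estimation without separation was obtained recently in \cite{DD26}.

The algorithms of \cite{HL18,KSS18} also handle non-Gaussian components and unknown covariances. Ours do not. For unknown covariance, a statistical query lower bound of $d^{\Omega(1/\gamma)}$ is known at separation $k^\gamma$ \cite{DKPZ23}.

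\paragraph{Computational thresholds.}
The low-degree framework for estimation is due to Schramm and Wein \cite{SW22}.

\emph{The case $d\ge k$:} The two terms of \eqref{eq:nstar} are the lower bounds of \cite{EGV24,EGV25} and of \cite{CV26a}. Spectral projection followed by single linkage was known to match them when $\Delta^2$ exceeds $\sqrt k$ by a polylogarithmic factor \cite{EGV25}. The algorithm in \cite{CV26a} is for means that form a random orthogonal basis together with its negatives.

\emph{The case $d<k$:} For independent Gaussian means with $k=d^{p/2}$ and $p$ not an integer, \cite{CV26c} locates the low-degree threshold at $k^2(\sqrt d/\Delta^2)^{\lceil p\rceil}$. That paper also proves a lower bound for symmetrized Gaussian means, which is the prior we use. A Bernoulli model is treated in \cite{CV26b}. Our lower-bound proof builds a dual witness in the latent variables, as in \cite{SW25}, and it borrows from \cite{CV26c} the idea of treating vertices of low and high degree differently.

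\paragraph{Tools.}
Splitting a Gaussian observation into independent copies is standard \cite{BBH18}. Our outer loop is modeled on farthest-point clustering \cite{Gon85}. Three tools come from quantum information: sequential sampling from a tree of isometries \cite{FV12}, the fourth-moment bound for random measurements \cite{AE07}, and the entropy proof of a Loomis--Whitney inequality for subspaces (compare \cite{BSW23}). The algorithms themselves are classical.

\subsection{Organization}
Section~\ref{sec:tech} explains the main ideas, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:compress} develops the spectral step that both algorithms use. Sections~\ref{sec:main} and~\ref{sec:many} give the two algorithms, and Section~\ref{sec:lower} proves the lower bound.

\section{Techniques}\label{sec:tech}

\subsection{Where the exponent comes from}
Suppose the means lie in a ball of radius $R$. Translate and divide by $R$, so that they become vectors $\nu_i$ in the unit ball and the noise has variance $\e=R^{-2}$. The matrix $\frac1k\sum_i\nu_i^{\otimes q}(\nu_i^{\otimes q})^\top$ has rank at most $k$, and a mean of norm $1$ contributes a term of size $1/k$.

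Suppose we know an $N$-dimensional space that contains every $\nu_i^{\otimes q}$. If only the pure-noise term mattered, we could estimate the matrix on this space with spectral error $\e^q\sqrt{N/n}$. So $n\approx k^2\e^{2q}N$ samples should cut the dimension from $N$ to about $k$.

For $q<m$ this achieves nothing, because $d^q<k$. At $q=m$ we start from $N=d^m$, which gives the first term of \eqref{eq:nstar}. At $q=m+1$ we know a $k$-dimensional space for each choice of $m$ of the $m+1$ tensor factors. A Loomis--Whitney inequality shows that these constraints together leave dimension $N\approx k^{1+1/m}$, which gives the second term. Higher orders cost no more.

\subsection{Removing the polynomial losses}
Three obstacles stand between this calculation and an algorithm.

\emph{The noise depends on the means.} The tensor $(\nu+\sqrt\e g_1)\otimes\dots\otimes(\nu+\sqrt\e g_q)$ has variance about $\e$ in some directions, far more than $\e^q$. There are few such directions, however. We set aside the noisiest quarter of the current space, compress the rest, and repeat. The cost is then governed by the Frobenius norm of the noise covariance, which has the desired size.

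\emph{The means have different lengths.} We go up to order $s\approx\log k$, where a mean of norm $1/2$ has a polynomially small signal. So we try to find only the means of norm at least $1-1/s$. We keep a list of centers with every mean within distance $R$ of the list. Inside the Voronoi cell of a center, all means are within distance about $R$ of that center. Thus any mean that is nearly at distance $R$ from the list is nearly the longest one in its own cell. Finding these means lowers $R$ by a factor $1-\Omega(1/s)$, and polylogarithmically many rounds suffice.

\emph{The final subspace is only roughly correct.} We can afford a space of dimension $O(k)$ that captures half of the squared norm of $\nu^{\otimes s}$. To extract $\nu$ we use no more data. We sample the $s$ tensor factors one after another, from a law defined by the subspace. This law has Hellinger affinity $\Omega(k^{-1/2})$ with a product law defined by $\nu$. Each step whose conditional law is far from the one defined by $\nu$ costs a constant factor in affinity. When $s$ is a large multiple of $\log k$, some step must therefore be close with probability $\Omega(1/k)$, and that step reveals a direction correlated with $\nu$.

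\section{Preliminaries}\label{sec:prelim}

Throughout, $n,d,k\ge2$ are integers and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sym M=(M+M^\top)/2$. Running times count arithmetic operations, with exact eigendecompositions and Gaussian sampling.

\begin{definition}[Balanced sample]
A \emph{$k$-balanced sample} consists of $X_j=\mu_{\ell(j)}+z_j$ for $j\in[n]$, where the $z_j$ are independent $\cN(0,\Id_d)$ vectors. The labels $\ell(j)$ are fixed, and each label that occurs does so at least $n/k$ times. The sample is \emph{$\Delta$-separated} if the means of distinct labels are at distance at least $\Delta$.
\end{definition}

There are at most $k$ labels. Independent draws from a mixture with all weights at least $2/k$ are $k$-balanced except with probability $ke^{-n/(4k)}$. Our algorithms receive $k$ and $\Delta$.

We put $L=\lceil20\log(nd)\rceil$ and $\lambda=\sqrt{2L}$. Each elementary event in the analysis of the algorithms fails with probability $O(e^{-L})$, and under our sample-size hypotheses fewer than $n^{12}$ of them are used. ``With high probability'' refers to their intersection, which has probability at least $1-1/(nd)$.

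\begin{fact}[Views]\label{fact:views}
From $X\sim\cN(\mu,\Id)$ one can generate $V$ independent vectors with law $\cN(\mu/\sqrt V,\Id)$ without knowing $\mu$.
\end{fact}
\begin{proof}
Draw independent $h_1,\dots,h_V\sim\cN(0,\Id)$ with average $\bar h$, and output $X/\sqrt V+h_v-\bar h$ for $v\in[V]$. The vector $(X-\mu)/\sqrt V$ has the law of $\bar h$, and both are independent of $(h_v-\bar h)_v$.
\end{proof}

Applying this to every $X_j$ gives $V$ independent samples with the same labels, which we call \emph{views}. We will take $V=O(L^5)$, so the separation shrinks by a polylogarithmic factor.

The next fact is the matrix Rosenthal inequality \cite[Theorem A.1]{CGT12} with exponent $L$, combined with symmetrization, dilation and Markov's inequality.

\begin{fact}\label{fact:rosenthal}
Let $S_j$ be at most $n$ independent mean-zero random matrices with at most $n$ rows and columns. Suppose $\|\sum_j\E S_jS_j^\top\|\le v$, $\|\sum_j\E S_j^\top S_j\|\le v$, and $(\E\|S_j\|^L)^{1/L}\le b$ for all $j$. Then $\|\sum_jS_j\|=O(\sqrt{Lv}+Lb)$ with probability at least $1-e^{-L}$.
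\end{fact}

\begin{fact}\label{fact:weyl}
Let $M=A^\top A+E$ be symmetric, with $\operatorname{rank}A\le k$. If $P$ projects onto the top $k$ eigenvectors of $M$, then $\|A(\Id-P)\|^2\le2\|E\|$.
\end{fact}
\begin{proof}
For a unit vector $x$ with $Px=0$ we have $\|Ax\|^2\le\lambda_{k+1}(M)+\|E\|$. Weyl's inequality gives $\lambda_{k+1}(M)\le\|E\|$.
\end{proof}

\section{Compressing tensor powers of the means}\label{sec:compress}

Both algorithms work with subsets of the data whose means lie in a known ball.

\begin{definition}[Cell]
A \emph{cell} with noise level $\e$ is a set $J\subseteq[n]$ with unknown vectors $\nu_j\in\R^d$, $j\in J$. Each $\nu_j$ has norm at most $1$ and depends only on $\ell(j)$. A view of the cell consists of $\nu_j+\sqrt\e g_j$ for $j\in J$, with fresh standard Gaussians $g_j$. A vector $\nu$ is \emph{heavy} if it equals $\nu_j$ for at least $n/k$ indices $j\in J$.
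\end{definition}

\begin{definition}[Tree map]
The identity on $\R^d$ is a \emph{tree map} of order $1$. If $\Gamma_1,\dots,\Gamma_a$ are tree maps and $Q$ is an explicit matrix with orthonormal rows, then $Q(\Gamma_1\otimes\dots\otimes\Gamma_a)$ is a tree map, whose order is the sum of their orders. Thus a tree map of order $q$ is a linear map $(\R^d)^{\otimes q}\to\R^N$ with orthonormal rows. We call $N$ its \emph{dimension}.
\end{definition}

Both $\Gamma(x_1\otimes\dots\otimes x_q)$ and $\Gamma(A_1\otimes\dots\otimes A_q)\Gamma^\top$ can be computed recursively, in time polynomial in the total size of the matrices in the tree. The goal of this section is the following lemma.

\begin{lemma}[Compression]\label{lem:compress}
Fix a cell and a tree map $\Gamma$ of order $q$ and dimension $N$. Put
\[
\bar\e=4Lq\e,\qquad F=1+\max_{i\ge1}\ \bar\e^{\,2i}\min(N,d^i),
\]
and suppose $\bar\e\le1$ and $n\ge\max(N,k^2)$. A polynomial-time procedure \textsc{Compress} uses $O(qL)$ views and returns a matrix $Q$ with at most $4k$ orthonormal rows. With high probability every heavy $\nu$ satisfies
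\[
\|Q\Gamma\nu^{\otimes q}\|^2\ \ge\ \|\Gamma\nu^{\otimes q}\|^2-O(L^3)\,k\sqrt{F/n}.
\]
\end{lemma}

From $q$ views we form the \emph{features}
\[
y_j=\Gamma\big((\nu_j+\sqrt\e g_{j,1})\otimes\dots\otimes(\nu_j+\sqrt\e g_{j,q})\big)=\Gamma\nu_j^{\otimes q}+\zeta_j.
\]
The vectors $\zeta_j$ are independent and have mean zero. The next two lemmas are stated under the hypotheses of Lemma~\ref{lem:compress}.

\begin{lemma}[Size of the noise]\label{lem:noise}
For each $j$, $\E\zeta_j\zeta_j^\top\preceq\Id$ and $(\E\|\zeta_j\|^{2L})^{1/L}\le\sqrt{FN}$.
\end{lemma}

\begin{lemma}[Halving]\label{lem:halve}
If $N>4k$, then from four independent copies of the features one can compute a subspace $W\subseteq\R^N$ of dimension at most $N/2$. With high probability $\dist(\Gamma\nu^{\otimes q},W)^2=O(L^2)\,k\sqrt{F/n}$ for every heavy $\nu$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
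While the dimension exceeds $4k$, apply Lemma~\ref{lem:halve} with fresh views and compose the current map with orthonormal coordinates on $W$. The result is again a tree map, and $F$ does not increase. There are $O(L)$ iterations. Each one lowers the squared norm of the image of $\nu^{\otimes q}$ by its squared distance to $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
Drop the index $j$. For nonempty $I\subseteq[q]$, let $B_I$ be the tensor product with $\Id_d$ in the positions of $I$ and $\nu\nu^\top$ elsewhere. Expanding the product gives $\zeta=\sum_{I\neq\emptyset}\zeta_I$. The terms are uncorrelated, $\zeta_I$ is multilinear of degree $|I|$ in the Gaussians, and its covariance is $\e^{|I|}\Gamma B_I\Gamma^\top$.

Since $0\preceq B_I\preceq\Id$, the covariance of $\zeta$ has norm at most $\sum_{i\ge1}(q\e)^i\le1$. Since $B_I$ has rank at most $d^{|I|}$, we also have $\tr\Gamma B_I\Gamma^\top\le\min(N,d^{|I|})$.

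Gaussian hypercontractivity \cite[Chapter 5]{Jan97} says that $\|f\|_p^2\le\sum_i(p-1)^i\|f_i\|_2^2$ for $p\ge2$, where $f_i$ is the degree-$i$ Hermite component of $f$. Apply it to each coordinate of $\zeta$ with $p=2L$, and sum using the triangle inequality for the $L$-th moment norm:
\[
(\E\|\zeta\|^{2L})^{1/L}\le\sum_{i\ge1}(2Lq\e)^i\min(N,d^i)\le\sum_{i\ge1}2^{-i}\sqrt N\cdot\bar\e^{\,i}\sqrt{\min(N,d^i)}\le\sqrt{FN}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:halve}}
Write $\tau=\sqrt{FN}$, $\Sigma_j=\E\zeta_j\zeta_j^\top$ and $\Sigma=\sum_{j\in J}\Sigma_j$. The hypotheses give $\tau\le\sqrt{nF}$ and $k\le\sqrt{nF}$.

\paragraph{Setting aside the noisy directions.}
From two copies of the features form $w_j=(y_j-y_j')/\sqrt2$. This vector has mean zero and covariance $\Sigma_j$, and $(\E\|w_j\|^{2L})^{1/L}\le2\tau$. Let $S=\sum_jw_jw_j^\top$. Let $W_1$ be the span of its top $\lfloor N/4\rfloor$ eigenvectors, and let $P$ project onto $W_1^\perp$. We claim that with high probability
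\begin{equation}\label{eq:quiet}
\|P\Sigma P\|=O(Ln\tau/N).
\end{equation}

Put $\tau'=2e\tau$ and $\beta=C_0L\tau'$ for a large constant $C_0$, and let $T=(\Sigma+\beta\Id)^{-1/2}$. The moment bound gives
\[
\Pr[\|w_j\|^2>\tau']\le e^{-L},\qquad \E\big[\|w_j\|^4\,\mathbf 1\{\|w_j\|^2>\tau'\}\big]\le\tau'^2e^{-L}.
\]
Apply Fact~\ref{fact:rosenthal} to the matrices $T(w_jw_j^\top-\Sigma_j)T$. We may take $b=4\tau/\beta$ and $v=2\tau'/\beta$, because
\[
\Big\|\sum_j\E\,\|Tw_j\|^2\,Tw_jw_j^\top T\Big\|\le\frac{\tau'}{\beta}\|T\Sigma T\|+ne^{-L}\frac{\tau'^2}{\beta^2}\le\frac{2\tau'}{\beta}.
\]
For large $C_0$ we get $\|T(S-\Sigma)T\|\le1/2$, and hence $\Sigma\preceq2S+\beta\Id$. With high probability $\tr S\le n\tau'$, so $\|PSP\|\le4n\tau'/N$. Since $n\ge N$, this proves \eqref{eq:quiet}.

\paragraph{Compressing the other directions.}
Take two more copies of the features, apply $P$, and stack the results as the rows of matrices $A+Z$ and $A+Z'$. The rows of $A$ are the vectors $P\Gamma\nu_j^{\otimes q}$. Regard
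\[
M=\sym\big((A+Z)^\top(A+Z')\big)
\]
as an operator on $W_1^\perp$, and let $W_2$ be the span of its top $k$ eigenvectors. Output $W=W_1\oplus W_2$, which has dimension at most $N/4+k\le N/2$.

Let $\Pi$ project $\R^J$ onto the vectors that are constant on each label class. It has rank at most $k$, and $\Pi A=A$. With $B=\Pi(Z+Z')/2$,
\begin{equation}\label{eq:decomp}
M=(A+B)^\top(A+B)-B^\top B+\sym(Z^\top Z'),\qquad\operatorname{rank}(A+B)\le k.
\end{equation}
We bound the error terms with Fact~\ref{fact:rosenthal}.
\begin{itemize}
\item For $Z^\top Z'=\sum_j(P\zeta_j)(P\zeta_j')^\top$ we may take $b=\tau$ and $v=\tau\|P\Sigma P\|=O(LnF)$. Hence $\|Z^\top Z'\|=O(L\sqrt{nF})$.
\item If $n_i$ indices of $J$ have label $i$, then $\|\Pi Z\|=\|\sum_jn_{\ell(j)}^{-1/2}e_{\ell(j)}(P\zeta_j)^\top\|$. Here $b=\sqrt\tau$. One variance matrix is diagonal with entries at most $\tau$, and the other is at most $k\,\Id$. Hence $\|\Pi Z\|^2=O(L^2(\tau+k))$, and so $\|B\|^2=O(L^2\sqrt{nF})$.
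\end{itemize}
Let $P_2$ project onto $W_2$. By \eqref{eq:decomp}, Fact~\ref{fact:weyl} and the triangle inequality, $\|A(\Id-P_2)\|^2=O(L^2\sqrt{nF})$. A heavy $\nu$ contributes at least $n/k$ equal rows to $A(\Id-P_2)$, each of length $\dist(\Gamma\nu^{\otimes q},W)$. So this squared distance is at most $(k/n)\cdot O(L^2\sqrt{nF})$. \qed

\section{Arbitrary dimension: algorithm and analysis}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
There are an absolute constant $C$ and an algorithm running in time $(nd)^{O(1)}$ with the following property. Suppose $\log^C(nd)\le\Delta\le d^{1/4}$ and
\[
n\ge\log^C(nd)\cdot\Big(\frac{k^2d}{\Delta^4}+\frac{k^3\min(k,d)}{\Delta^8}\Big).
\]
Given a $k$-balanced, $\Delta$-separated sample, the algorithm returns the partition of $[n]$ by labels with probability at least $1-1/(nd)$.
\end{theorem}

The following corollary is Conjecture 1 of \cite{CV26a}. We state it with $\log(nd)$ in place of $\log n$. The two differ by more than a factor of two only when $d>n$, where the conjecture was already known \cite{EGV25}.

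\begin{corollary}
For $d\ge k$, the partition of a $k$-balanced sample with separation $\Delta_*$ can be recovered in polynomial time, with high probability, whenever
\[
\Delta_*^2\ge\log^{C'}(nd)\cdot\Big(1+\min\Big\{\sqrt{k^2d/n}+k/n^{1/4},\ \sqrt d\Big\}\Big)
\]
for a large absolute constant $C'$.
\end{corollary}
\begin{proof}
Put $\Delta^2=\log^{2C}(nd)\,(1+\sqrt{k^2d/n}+k/n^{1/4})$. If $\Delta^4\le d$, then $\Delta_*\ge\Delta$ and Theorem~\ref{thm:main} applies. Otherwise $\Delta_*^2\ge\log^{C'-2C}(nd)\sqrt d$. Two samples whose means are at distance $\delta$ have squared distance $2d+\delta^2\pm O(L\sqrt d+\delta\sqrt L)$, so thresholding distances succeeds.
\end{proof}

\subsection{Algorithm and key lemmas}
Fix an integer $s$ with $480\log(32k)\le s=O(L)$. The algorithm calls a subroutine \textsc{BuildMap}, which we implement differently here and in Section~\ref{sec:many}.

\begin{definition}
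\textsc{BuildMap} is \emph{valid at radius $r$} if the following holds in every cell with $\e\le r^{-2}$. It uses $O(L^3)$ views and returns a tree map $\Gamma$ of order $s$ and dimension at most $4k$. With high probability $\|\Gamma\nu^{\otimes s}\|^2\ge\|\nu\|^{2s}-1/32$ for every heavy $\nu$.
\end{definition}

\begin{lemma}[Chain]\label{lem:chain}
Let $d\le k$, $r\ge L^{C_1}$ and $n\ge L^{C_1}k^2(1+d/r^4+kd/r^8)$, for a large absolute constant $C_1$. Then \textsc{BuildMap} has an implementation that is valid at radius $r$ and runs in time $(nd)^{O(1)}$.
\end{lemma}

The second lemma turns a tree map into directions. It uses no data.

\begin{lemma}[Rounding]\label{lem:round}
A randomized polynomial-time procedure \textsc{Round} takes a tree map $\Gamma$ of order $s$ and dimension at most $4k$ and returns at most $s$ unit vectors. If $u$ is a unit vector with $\|\Gamma u^{\otimes s}\|^2\ge1/2$, then with probability at least $1/(32k)$ some returned $v$ has $\ip{u,v}^2\ge1/2$.
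\end{lemma}

The third lemma supplies the cells. Given a finite set $\cC\subset\R^d$ and a view $(X_j)$, define
\[
J_c=\big\{j:\ \|X_j-c\|^2\le\|X_j-c'\|^2+2\lambda\|c-c'\|\ \text{ for all }c'\in\cC\big\},\qquad c\in\cC.
\]
In particular, $j\in J_c$ if $c$ is a point of $\cC$ nearest to $X_j$.

\begin{lemma}[Voronoi cells]\label{lem:cells}
If $|\cC|\le n^3$ and the view is independent of $\cC$, then with high probability both of the following hold.
\begin{enumerate}
\item If $c$ is a point of $\cC$ nearest to $\mu_{\ell(j)}$, then $j\in J_c$.
\item If $j\in J_c$, then $\|\mu_{\ell(j)}-c\|\le\dist(\mu_{\ell(j)},\cC)+4\lambda$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[htb]
\caption{Covering the means}\label{alg:cover}
\begin{algorithmic}[1]
\Function{Cover}{$k,r$}
\State $\cC\gets$ the $n$ points of one view, and $R\gets\sqrt d+\lambda$.
\While{$R>r$}
\State Form the sets $J_c$, $c\in\cC$, from a fresh view. Set $\cC'\gets\cC$.
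\State Reserve $O(L^3)$ fresh views, to be shared by all $c\in\cC$.
\For{$c\in\cC$}
\State Make $J_c$ a cell by applying $x\mapsto(x-c)/(R+4\lambda)$ to the reserved views.
\State Run \textsc{BuildMap} on it. Run \textsc{Round} on the result $32kL$ times.
\State For each returned $v$, add $c+Rv/2$ and $c-Rv/2$ to $\cC'$.
\EndFor
\State Take a fresh view $(X_j)$. Let $\cC$ consist of one nearest point of $\cC'$ for each $X_j$.
\State $R\gets(1-\frac1{4s})R$.
\EndWhile
\State \textbf{return} $\cC$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Covering]\label{lem:cover}
Suppose $r\ge16s\lambda$, $n\ge L^{C_1}$, and \textsc{BuildMap} is valid at radius $r$. Given $O(L^5)$ views of a $k$-balanced sample, \textsc{Cover} returns at most $n$ points, and with high probability every mean is within $r$ of one of them. No separation is needed.
\end{lemma}

Finally, we need to reduce the dimension when $d>k$. The next lemma uses standard spectral arguments and is proved in Appendix~\ref{sec:pca}.

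\begin{lemma}[Dimension reduction]\label{lem:pca}
Let $d>k$ and $K\ge L^{C_1}$, and suppose $n\ge Kk^2d/\Delta^4$. From two views of a $k$-balanced, $\Delta$-separated sample one can compute, in polynomial time, a subspace of dimension at most $k$. With high probability, the projections of distinct means onto it have squared distance $\Omega(\min(\Delta^2,k\sqrt K))$.
\end{lemma}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We show that every mean is within $R$ of $\cC$ each time the loop condition is tested. Initially this holds because a standard Gaussian vector has norm at most $\sqrt d+\lambda$ except with probability $e^{-L}$.

Consider one round, and condition on the past and on the sets $J_c$. By part 2 of Lemma~\ref{lem:cells}, each $J_c$ is a cell, with $\nu_j=(\mu_{\ell(j)}-c)/(R+4\lambda)$ and $\e=(R+4\lambda)^{-2}\le r^{-2}$. Note that $4\lambda\le R/(4s)$.

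Let $\mu$ be a mean with $\dist(\mu,\cC)\ge(1-\frac1{2s})R$, and let $c$ be a nearest point of $\cC$. By part 1, $J_c$ contains every index with mean $\mu$. So $\nu=(\mu-c)/(R+4\lambda)$ is heavy. Moreover $\|\nu\|\ge1-1/s$, so $\|\nu\|^{2s}\ge1/16$. Validity then gives $\|\Gamma u^{\otimes s}\|^2\ge1/2$ for $u=\nu/\|\nu\|$.

By Lemma~\ref{lem:round}, except with probability $e^{-L}$ some run of \textsc{Round} returns $v$ with $\ip{u,v}^2\ge1/2$. As $0.9R\le\|\mu-c\|\le R$, one of the points $c\pm Rv/2$ has squared distance at most $(1-0.9/\sqrt2+1/4)R^2<(0.8R)^2$ from $\mu$.

Thus every mean is within $(1-\frac1{2s})R$ of $\cC'$. We have $|\cC'|\le n(1+64ksL)\le n^3$. By part 2 of Lemma~\ref{lem:cells}, every mean is within $(1-\frac1{2s})R+4\lambda\le(1-\frac1{4s})R$ of the new $\cC$. There are $O(s\log d)=O(L^2)$ rounds, each using $O(L^3)$ views.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
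Create $V=O(L^5)$ views by Fact~\ref{fact:views}. Their separation is $\Delta_1=\Delta/\sqrt V$. If $d\le k$, put $\Delta_2=\Delta_1$. If $d>k$, apply Lemma~\ref{lem:pca} with $K=L^{5C_1}$ and project the other views onto the resulting subspace. They are then views in dimension at most $k$, with separation $\Delta_2$ where $\Delta_2^2=\Theta(\min(\Delta_1^2,k\sqrt K))$.

Put $r=\Delta_2/10$. Since $\Delta^4\le d$, the hypothesis includes $n\ge\log^C(nd)\,k^2$. When $d>k$ we have $1+k/r^4+k^2/r^8=O(1+k^2/\Delta_1^8)$. So in both cases the hypotheses of Lemmas~\ref{lem:chain} and~\ref{lem:cover} hold if $C$ is large enough.

Run \textsc{Cover}, and use one last view to assign each index $j$ to a nearest point $c_j$ of the list. By Lemma~\ref{lem:cells}, $c_j$ is within $r+4\lambda\le2r$ of the mean of $j$. So $\|c_j-c_{j'}\|\le4r$ when the labels agree, and $\|c_j-c_{j'}\|\ge6r$ when they differ. This determines the partition.
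\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:cells}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\Gamma_1=\Id_d$. For $q=2,\dots,s$, run \textsc{Compress} on $\Gamma_{q-1}\otimes\Id_d$ with fresh views to get $Q_q$, and set $\Gamma_q=Q_q(\Gamma_{q-1}\otimes\Id_d)$. This takes $O(s^2L)=O(L^3)$ views.

In each call $N\le4kd\le n$ and $\bar\e=O(L^2/r^2)\le1$. Hence
\[
F\le1+\bar\e^{\,2}d+4\bar\e^{\,4}kd=O(L^8)\,(1+d/r^4+kd/r^8).
\]
For large $C_1$ the loss in Lemma~\ref{lem:compress} is at most $1/(32s)$. So every heavy $\nu$ satisfies
\[
\|\Gamma_q\nu^{\otimes q}\|^2\ge\|\nu\|^2\,\|\Gamma_{q-1}\nu^{\otimes(q-1)}\|^2-\frac1{32s}.
\]
Since $\|\nu\|\le1$, induction shows that $\Gamma_s$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
With high probability $|\ip{z_j,c-c'}|\le\lambda\|c-c'\|$ for all $j,c,c'$. Write $\mu=\mu_{\ell(j)}$. Then $\|X_j-c\|^2-\|X_j-c'\|^2$ differs from $\|\mu-c\|^2-\|\mu-c'\|^2$ by at most $2\lambda\|c-c'\|$. This gives part 1. For part 2, let $c'$ be nearest to $\mu$. If $j\in J_c$, then
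\[
\|\mu-c\|^2-\|\mu-c'\|^2\le4\lambda\|c-c'\|\le4\lambda\big(\|\mu-c\|+\|\mu-c'\|\big),
\]
so $\|\mu-c\|\le\|\mu-c'\|+4\lambda$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $N$ be the dimension of $\Gamma$. If $N=0$, return nothing. All densities below are relative to standard Gaussian measure. Since $\Gamma$ has orthonormal rows,
\[
P(g_1,\dots,g_s)=\frac1N\|\Gamma(g_1\otimes\dots\otimes g_s)\|^2
\]
is a probability density. Given $g_1,\dots,g_{i-1}$, the conditional density of $g_i$ is $p_i(g)=g^\top\rho_ig$, where $\rho_i\succeq0$ has trace $1$. Its $(a,b)$ entry is proportional to
\[
\tr\Gamma\big(g_1g_1^\top\otimes\dots\otimes g_{i-1}g_{i-1}^\top\otimes e_ae_b^\top\otimes\Id\otimes\dots\otimes\Id\big)\Gamma^\top,
\]
so $\rho_i$ can be computed in polynomial time.

To sample from $p_i$, pick an eigenvector of $\rho_i$ with probability equal to its eigenvalue. Along it, draw a $\chi_3$ variable with a random sign, and in the orthogonal directions draw a standard Gaussian. \textsc{Round} samples $g_1,\dots,g_s$ in this way and returns a top eigenvector of each $\rho_i$.

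Call step $i$ \emph{close} if $\|\rho_i-uu^\top\|_F\le1/4$. At a close step the top eigenvector $v$ satisfies
\[
\ip{u,v}^2\ge v^\top\rho_iv-\tfrac14\ge u^\top\rho_iu-\tfrac14\ge\tfrac12.
\]
It remains to show that some step is close with probability at least $1/(32k)$.

Let $p_*(g)=\ip{u,g}^2$ and $P_*=\prod_ip_*(g_i)$. For $G=g_1\otimes\dots\otimes g_s$ with standard Gaussian factors, $\E GG^\top=\Id$. Therefore
\begin{equation}\label{eq:affinity}
\E_P\sqrt{P_*/P}=\frac{\E\big[\|\Gamma G\|\cdot|\ip{G,u^{\otimes s}}|\big]}{\sqrt N}\ge\frac{\big\|\E[\Gamma G\,\ip{G,u^{\otimes s}}]\big\|}{\sqrt N}=\frac{\|\Gamma u^{\otimes s}\|}{\sqrt N}\ge\frac2{\sqrt{32k}}.
\end{equation}

Suppose step $i$ is not close. The matrix $A=\rho_i-uu^\top$ has trace zero, so $\xi=g^\top Ag$ has mean zero for standard Gaussian $g$. Also $\E\xi^2=2\|A\|_F^2$ and $\E\xi^4=3(\E\xi^2)^2+48\tr A^4\le15(\E\xi^2)^2$. H\"older's inequality gives
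\[
\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}\ge\sqrt{2/15}\,\|A\|_F.
\]
The total variation distance between $p_i$ and $p_*$ is $\E|\xi|/2$, so its square is at least $1/480$. The squared affinity of two laws is at most one minus their squared total variation distance. Hence
\[
\E_P\Big[\sqrt{p_*(g_i)/p_i(g_i)}\ \Big|\ g_1,\dots,g_{i-1}\Big]\le e^{-1/960}.
\]

Whether step $i$ is close depends only on $g_1,\dots,g_{i-1}$. Conditioning on one step at a time,
\[
\E_P\big[\sqrt{P_*/P}\cdot\mathbf 1\{\text{no step is close}\}\big]\le e^{-s/960}\le1/\sqrt{32k}.
\]
Subtracting this from \eqref{eq:affinity} and using Cauchy--Schwarz with $\E_P[P_*/P]\le1$, we obtain $\Pr[\text{some step is close}]^{1/2}\ge1/\sqrt{32k}$.
\end{proof}

\section{More components than dimensions: algorithm and analysis}\label{sec:many}

\begin{theorem}\label{thm:many}
For every integer $m\ge2$ there are a constant $C$ and an algorithm running in time $(nd)^{O(1)}k^{O(m^2)}$ with the following property. Suppose $d^{m-1}<k\le d^m$, $\log^C(nd)\le\Delta\le d^{1/4}$, and
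\[
n\ge\exp\big(C(\log\log nd)^2\big)\cdot n^*(k,d,\Delta).
\]
Given a $k$-balanced, $\Delta$-separated sample, the algorithm returns the partition of $[n]$ by labels with probability at least $1-1/(nd)$.
\end{theorem}

In this section implicit constants may depend on $m$. Only \textsc{BuildMap} changes. The chain of Lemma~\ref{lem:chain} compresses spaces of dimension about $kd$. The next lemma lets us use spaces of dimension about $k^{1+1/m}$ instead.

\begin{lemma}[Approximate Loomis--Whitney]\label{lem:lw}
Let $b\le4k$, and let $W\subseteq(\R^b)^{\otimes j}$ have dimension at most $4k$. In time $(4k)^{O(j)}$ one can compute a subspace $U\subseteq(\R^b)^{\otimes(j+1)}$ of dimension at most $e(8k)^{1+1/j}$ such that every $u\in\R^b$ with $\|u\|\le1$ satisfies
\[
\dist(u^{\otimes(j+1)},U)^2\le(j+1)\log(4k)\cdot\dist(u^{\otimes j},W)^2.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:many}}
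Here $d<k$, so no dimension reduction is needed. Create $V=O(L^5)$ views and put $r=\Delta/(10\sqrt V)$. Let $s=m^h$ be the least power of $m$ that is at least $480\log(32k)$. Then $s=O(L)$ and $h=O(\log L)$. By the proof of Theorem~\ref{thm:main}, it is enough to implement \textsc{BuildMap} so that it is valid at radius $r$.

\paragraph{Construction.}
At level $a=0,\dots,h-1$ we hold a tree map $\Gamma_a$ of order $m^a$ and dimension $b\le4k$, together with a subspace $W_a\subseteq(\R^b)^{\otimes m}$ of dimension at most $4k$. We start from $\Gamma_0=\Id_d$, and let $W_0$ be the row space returned by \textsc{Compress} on $\Id_d^{\otimes m}$.

To go up a level, let the rows of $Q$ be an orthonormal basis of $W_a$, and set $\Gamma_{a+1}=Q\,\Gamma_a^{\otimes m}$. If $a+1=h$, return this map. Otherwise put $W^{(m)}=W_a$, and do the following for $j=m,\dots,m^2-1$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:lw} to $W^{(j)}$ to obtain $U$.
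\item Run \textsc{Compress}, with fresh views, on $\Gamma_a^{\otimes(j+1)}$ followed by orthonormal coordinates on $U$. This gives $W^{(j+1)}\subseteq U$ of dimension at most $4k$.
\end{enumerate}
Then set $W_{a+1}=Q^{\otimes m}W^{(m^2)}$.

There are at most $m^2h$ calls to \textsc{Compress}, each of order at most $s$, so $O(L^3)$ views suffice. All explicit matrices have size $k^{O(m^2)}$.

\paragraph{The loss in one compression.}
Every call has dimension at most $N_0=\max\{d^m,e(8k)^{1+1/m}\}$. Since $d^m\le kd\le k^2$, we have $N_0\le n$. Also $\bar\e\le\e_0:=4Ls/r^2$, and $\e_0=L^{O(1)}/\Delta^2\le1$. In the definition of $F$, bound $\min(N,d^i)$ by $d^i$ for $i\le m$ and by $N_0$ for $i>m$. This gives
\[
F\le2+(\e_0^2d)^m+\e_0^{2m+2}N_0\le L^{O(1)}\,n^*/k^2,
\]
where the last step uses $d/\Delta^4\ge1$. So the loss in each call is at most $\eta=L^{O(1)}\sqrt{n^*/n}$.

\paragraph{Accumulated error.}
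Fix a heavy $\nu$. Put $u_a=\Gamma_a\nu^{\otimes m^a}$ and $\delta_a=\dist(u_a^{\otimes m},W_a)^2$. Then $\|u_a\|\le1$ and $\delta_0\le\eta$. By Lemmas~\ref{lem:lw} and~\ref{lem:compress},
\[
\dist(u_a^{\otimes(j+1)},W^{(j+1)})^2\le m^2\log(4k)\cdot\dist(u_a^{\otimes j},W^{(j)})^2+\eta.
\]
We have $u_{a+1}^{\otimes m}=Q^{\otimes m}u_a^{\otimes m^2}$, and $Q^{\otimes m}$ is a contraction. So $\delta_{a+1}\le\dist(u_a^{\otimes m^2},W^{(m^2)})^2$. It follows that every $\delta_a$ is at most
\[
\delta:=(2m^2\log(4k))^{m^2h}\,\eta=\exp(O(\log^2L))\sqrt{n^*/n}.
\]
Finally, $\|u_{a+1}\|^2=\|u_a\|^{2m}-\delta_a$. The deficits $\kappa_a=\|\nu\|^{2m^a}-\|u_a\|^2\ge0$ therefore satisfy $\kappa_0=0$ and $\kappa_{a+1}\le m\kappa_a+\delta$. Hence $\kappa_h\le s\delta\le1/32$ if $C$ is large, which is validity. \qed

\subsection{Proof of Lemma~\ref{lem:lw}}
For $i\in[j+1]$, let $P_i$ act on $(\R^b)^{\otimes(j+1)}$ as the identity on factor $i$ and as the projection onto $W$ on the other $j$ factors. Put $M=\sum_i(\Id-P_i)$ and $\gamma=1/\log(4k)$. Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue at most $\gamma$. For $x=u^{\otimes(j+1)}$,
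\[
\gamma\dist(x,U)^2\le\ip{x,Mx}=(j+1)\|u\|^2\dist(u^{\otimes j},W)^2,
\]
which is the distance bound.

For the dimension bound assume $U\ne0$, and let $\rho$ be the projection onto $U$ divided by $\dim U$. For $I\subseteq[j+1]$, let $S(I)$ be the von Neumann entropy of the partial trace of $\rho$ that keeps the factors in $I$. Thus $S([j+1])=\log\dim U$. Strong subadditivity \cite{LR73} states that $S$ is submodular, so
\[
S([j+1])-S([j+1]\setminus\{i\})\le S([i])-S([i-1]).
\]
Summing over $i$ gives $j\log\dim U\le\sum_iS([j+1]\setminus\{i\})$.

The partial trace that omits factor $i$ puts weight $\gamma_i=\tr\rho(\Id-P_i)$ on $W^\perp$, and $\sum_i\gamma_i=\tr\rho M\le\gamma$. Deleting its off-diagonal blocks with respect to $W\oplus W^\perp$ cannot decrease its entropy. So that entropy is at most $\log2+\log(4k)+\gamma_i\,j\log b$. Altogether $j\log\dim U\le(j+1)\log(8k)+j$. \qed

\section{The low-degree lower bound}\label{sec:lower}

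We use the following random mixture. Let $\rho=\Delta^2/d$. Draw $G_1,\dots,G_k$ and $z_1,\dots,z_n$ from $\cN(0,\Id_d)$, labels $\ell(j)$ uniformly from $[k]$, and uniform signs $b_j$, all independently. The observations are
\[
Y_j=b_j\big(\sqrt\rho\,G_{\ell(j)}+z_j\big).
\]
Given the $G_c$, this is a uniform mixture of $2k$ Gaussians with means $\pm\sqrt\rho\,G_c$. Let $x$ be the indicator that $\ell(1)=\ell(2)$ and $b_1=b_2$. The best constant predictor of $x$ has mean squared error $\frac1{2k}(1-\frac1{2k})$.

\begin{theorem}\label{thm:lower}
For every integer $t\ge1$ there is a constant $C_t$ with the following property. Let $D\ge2$, $k\ge D+4$ and $B\ge D^{C_t}$. Suppose
\begin{equation}\label{eq:lowerhyp}
B\Delta^4\le d,\qquad(Bd)^{t-1}\le k,\qquad n\le k^2\Big(\frac d{B\Delta^4}\Big)^t.
\end{equation}
Then every polynomial $f$ of degree at most $D$ satisfies $\E(f(Y)-x)^2\ge\frac1{2k}(1-\frac2k)$.
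\end{theorem}

Appending coordinates of pure noise preserves the conclusion, since averaging $f$ over them increases neither its degree nor its error.

\begin{corollary}\label{cor:lower}
Fix $m=\lceil\log k/\log d\rceil$, and let $C$ be large in terms of $m$. Suppose $\max(2,\log k)\le D\le k-4$, $1\le\Delta^4\le d/D^C$ and $n\le n^*(k,d,\Delta)/D^C$. Then the conclusion of Theorem~\ref{thm:lower} holds for the mixture above in some dimension $d'\le d$, padded with noise to dimension $d$. This mixture is $\Delta$-separated with probability at least $1-1/k$.
\end{corollary}
\begin{proof}
Let $B$ be a large fixed power of $D$. Taking $t=m$ and $d'=\lfloor d/B\rfloor$ covers all $n\le k^2(d/(2B^2\Delta^4))^m$. If $k^{1/m}\ge2B^2\Delta^4$, then taking $t=m+1$ and $d'=\lfloor k^{1/m}/B\rfloor$ covers all $n\le k^2(k^{1/m}/(2B^2\Delta^4))^{m+1}$. Otherwise the second term of \eqref{eq:nstar} is at most $(2B^2)^{m+1}$ times the first, and the first choice suffices. In each case $d'\ge B$, which is a large multiple of $\log k$. Separation then follows from the lower tail of $\chi^2_{d'}$ and a union bound.
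\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct a function $g$ of the latent variables, of small norm, that reproduces the effect of conditioning on $\ell(1)=\ell(2)$ for all polynomials of degree at most $D$. Until the last paragraph of the proof we condition on $b_1$ and $b_2$.

Let $H_q$ be the Hermite tensor of order $q$, and let $G$ be a standard Gaussian vector. We use four standard facts \cite{Jan97}.
\begin{itemize}
\item $\E[H_q(G)h(G)]=\E\nabla^qh(G)$ for every polynomial $h$.
\item $h=\sum_q\ip{\E\nabla^qh,H_q}/q!$.
\item $\E\ip{T,H_q(G)}^2\le q!\,\|T\|^2$, where $\|T\|$ is the Euclidean norm of the entries of $T$.
\item (Wick's formula.) The expectation of a tensor product of Hermite tensors of $G$ is the sum over the pairings of their indices that pair no two indices of one factor.
\end{itemize}

\paragraph{A generating function.}
Consider a monomial $f=\prod_jf_j(Y_j)$ of degree at most $D$. Put $\bar f_j(y)=\E f_j(b_j(\sqrt\rho\,y+z_j))$. For $j\ge3$ the expectation includes $b_j$, so $\bar f_j$ is even. Introduce commuting variables $\theta_3,\dots,\theta_n$ with $\theta_j^2=0$, and write $[\theta]$ for the coefficient of $\theta_3\cdots\theta_n$. Define
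\[
\psi=\frac1k\sum_{j\ge3}\theta_j\bar f_j,\qquad Z=\E\,e^{\psi(G)},\qquad\Ep h=Z^{-1}\,\E\big[h(G)e^{\psi(G)}\big].
\]
All series terminate, because $\psi$ is nilpotent. We have $[\theta]\prod_ce^{\psi(G_c)}=\prod_{j\ge3}\frac1k\sum_c\bar f_j(G_c)$. Since the $G_c$ are independent, it follows that
\begin{equation}\label{eq:target}
\E[f\mid\ell(1)=\ell(2)]=[\theta]\ Z^k\,\Ep[\bar f_1\bar f_2].
\end{equation}

\paragraph{Diagrams.}
A \emph{diagram} $\alpha$ is a multigraph with two roots, named $1$ and $2$, and $v(\alpha)\ge0$ inner vertices, each of positive even degree. It has $e(\alpha)\ge v(\alpha)$ edges. The diagram with no edges is $\emptyset$. An inner vertex is \emph{low} if its degree is less than $2t$, and \emph{high} otherwise.

If we place a symmetric tensor of order $q$ at each vertex of degree $q$ and contract along the edges, we obtain a scalar. We use two placements.
\begin{center}
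\begin{tabular}{l|ccc}
 & root $i$ & low vertex & high vertex\\\hline
plain value $p(\alpha)$ & $\E\nabla^q\bar f_i$ & $\E\nabla^q\psi$ & $\E\nabla^q\psi$\\
tilted value $a(\alpha)$ & $\Ep\nabla^q\bar f_i$ & $\Ep H_q$ & $\Ep\nabla^q\psi$
\end{tabular}
\end{center}

\begin{lemma}[Expansion]\label{lem:expand}
There are real numbers $w(\alpha)$, depending only on $\alpha$, $t$ and $D$, such that
\[
\Ep[\bar f_1\bar f_2]=\sum_{e(\alpha)\le D/2}w(\alpha)\,a(\alpha).
\]
They satisfy $w(\emptyset)=1$ and $\sum_{e(\alpha)=e}|w(\alpha)|\le D^{O_t(e)}$.
\end{lemma}

\begin{lemma}[Witnesses]\label{lem:witness}
For every diagram with $e(\alpha)\le D/2$ there is a function $g_\alpha$ of the $G_c$, the $z_j$ and the labels, not depending on $f$, such that $\E[g_\alpha f]=[\theta]\,Z^ka(\alpha)$. Moreover $\E g_\emptyset^2=k/(k-1)$, and $\E g_\alpha^2\le(D^{O(1)}/B)^{e(\alpha)}$ for $\alpha\neq\emptyset$.
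\end{lemma}

\paragraph{Conclusion.}
Put $g=\sum_\alpha w(\alpha)g_\alpha$. By \eqref{eq:target} and the two lemmas, $\E[f\mid\ell(1)=\ell(2)]=\E[gf]$ for every monomial of degree at most $D$. By linearity this holds for every polynomial of that degree. Since $k\ge6$, a large $C_t$ gives
\[
\|g\|_2\le\sqrt{6/5}+\sum_{e\ge1}\big(D^{O_t(1)}/\sqrt B\big)^e\le\sqrt2.
\]

Now remove the conditioning on the signs. The function $g$ is independent of them, and $b_1=b_2$ has probability $1/2$. So $\E[f\mid x=1]=\E[gf\mid b_1=b_2]\le2\|f\|_2$. As $\E x=1/(2k)$, this gives $\E[xf]\le\|f\|_2/k$. Therefore
\[
\E(f-x)^2\ge\|f\|_2^2-\frac2k\|f\|_2+\frac1{2k}\ge\frac1{2k}-\frac1{k^2}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:expand}}
First, $p(\alpha)=0$ when $e(\alpha)>D/2$. Indeed, $\theta_j^2=0$ forces distinct vertices to use distinct $\bar f_j$, and a vertex that uses $\bar f_j$ contributes zero if its degree exceeds $\deg f_j$. We discard these diagrams. Call $|\alpha|=e(\alpha)+v(\alpha)$ the \emph{size} of $\alpha$, so $|\alpha|\le2e(\alpha)\le D$.

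Subtracting $\E\psi$ from $\psi$ changes neither $\Ep$ nor the two placements, so assume $\E\psi=0$. Then
\[
\Ep h=\E[he^\psi]\sum_{i\ge0}(1-\E e^\psi)^i,\qquad\psi=\sum_{q\ge2\text{ even}}\ip{\E\nabla^q\psi,H_q}/q!\,.
\]
Take $h$ to be $\nabla^q\bar f_i$, $H_q$ or $\nabla^q\psi$. Expand it in Hermite tensors, expand the exponentials, and apply Wick's formula. This writes the tilted tensor at a vertex as a linear combination of contractions of plain tensors. Each term replaces the vertex by a graph that inherits its $q$ edge-ends. Every index ends on a plain tensor, so no coefficient involves $d$. The individual pairings have coefficients of absolute value at most $1$.

The terms that add no edge and no vertex sum to the plain tensor at that vertex. Every other term increases the size by some $\iota\ge1$. At a root or a high vertex, the inherited edge-ends stay on one tensor and take no part in the pairing. At a low vertex there are fewer than $2t$ of them. So a term is specified by lists of degrees and pairings of at most $2\iota+4t$ indices in total. There are at most $(2\iota)^{O_t(\iota)}$ such terms.

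Substitute these expansions at all vertices of $\alpha$. A total increase $\iota\le D$ can be distributed among the vertices in at most $(D+2)^\iota$ ways. We get
\[
a(\alpha)=p(\alpha)+\sum_{|\alpha'|>|\alpha|}T(\alpha,\alpha')\,p(\alpha'),\qquad\sum_{|\alpha'|=|\alpha|+\iota}|T(\alpha,\alpha')|\le D^{O_t(\iota)}.
\]
The same expansion with $h=\bar f_1\bar f_2$, expanding the two factors separately, gives $\Ep[\bar f_1\bar f_2]=\sum_\alpha c(\alpha)p(\alpha)$. Here $c(\emptyset)=1$ and $\sum_{|\alpha|=\iota}|c(\alpha)|\le D^{O(\iota)}$.

The matrix $T$ is strictly triangular, so $p=\sum_{i\ge0}(-T)^ia$. Take $w=c\sum_{i\ge0}(-T)^i$. Then $w(\emptyset)=1$. A diagram of size $\iota$ is reached through a sequence of positive size increases that sum to $\iota$. There are at most $2^\iota$ such sequences, and each carries total weight $D^{O_t(\iota)}$. Since $|\alpha|\le2e(\alpha)$, the bound on $w$ follows. \qed

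\subsection{Proof of Lemma~\ref{lem:witness}}
Write $v=v(\alpha)$ and $e=e(\alpha)$. Choose $c_1,\dots,c_v\in[k]$, one for each inner vertex, so that $\ell(1),\ell(2),c_1,\dots,c_v$ are distinct. At a vertex of degree $q$ place
\[
\rho^{q/2}H_q(z_i)\ \text{ if it is root }i,\qquad H_q(G_c)\ \text{ if it is low},\qquad\rho^{q/2}\!\!\sum_{j\ge3:\,\ell(j)=c}\!\!H_q(z_j)\ \text{ if it is high},
\]
where $c$ is the label chosen for the vertex. Contract along the edges, sum over all choices of $c_1,\dots,c_v$, and multiply by $k^2/(k)_{v+2}$, where $(k)_{v+2}$ is the falling factorial. The result is $g_\alpha$. It is zero when $\ell(1)=\ell(2)$.

\paragraph{The identity.}
Gaussian integration by parts gives
\[
\E\big[\rho^{q/2}H_q(z_j)\,f_j(b_j(\sqrt\rho\,y+z_j))\big]=\nabla^q\bar f_j(y).
\]
Fix all the $G_c$ and the $v+2$ distinct labels, and average over the remaining variables. Distinct high vertices use distinct samples $j$, because their labels differ. So the average of $f$ times the contraction equals $[\theta]$ of $\prod_ce^{\psi(G_c)}$ times a new contraction. The new contraction has $\nabla^q\bar f_i(G_{\ell(i)})$ at the roots, $H_q(G_c)$ at the low vertices, and $\nabla^q\psi(G_c)$ at the high vertices.

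Now average over the independent $G_c$. The label of each vertex contributes $Z$ times the tilted tensor, and every other label contributes $Z$. The result is $[\theta]\,Z^ka(\alpha)$. There are $(k)_{v+2}$ choices of distinct labels, and each value of $(\ell(1),\ell(2))$ has probability $k^{-2}$. These factors cancel the normalization.

\paragraph{The norm.}
We have $g_\emptyset=\frac k{k-1}\mathbf 1\{\ell(1)\neq\ell(2)\}$, which gives the first claim. For $e\ge1$, condition on the labels. Let $\alpha$ have $v_0$ low and $v_1$ high vertices, and let $e'$ be the total degree of its roots and high vertices.

Up to the factor $\rho^{e'/2}k^2/(k)_{v+2}$, the function $g_\alpha$ is a sum of at most $k^{v_0}n^{v_1}$ terms. Each term is a contraction of Hermite tensors of distinct independent Gaussian vectors. The contraction pattern is a tensor of squared norm $d^e$, so each term has second moment at most $(2e)!\,d^e$. Inner vertices have positive degree, so two terms are orthogonal unless their inner vertices use the same set of vectors. At most $v!$ terms use any one set. Finally $(k)_{v+2}\ge(k/2)^{v+2}$, because $k\ge D+4$.

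Distribute $d^e$ as a factor $d^{q/2}$ for each vertex of degree $q$, and note that $\rho^2d=\Delta^4/d$. We obtain
\[
\E g_\alpha^2\le4^{v+2}\,v!\,(2e)!\ \prod_{\text{roots}}\Big(\frac{\Delta^4}d\Big)^{q/2}\ \prod_{\text{low}}\frac{d^{q/2}}k\ \prod_{\text{high}}\frac n{k^2}\Big(\frac{\Delta^4}d\Big)^{q/2}.
\]
Low vertices have $q/2\le t-1$ and high vertices have $q/2\ge t$. By \eqref{eq:lowerhyp}, the factor for each vertex is therefore at most $B^{-q/2}$. The product of these factors is at most $B^{-e}$, and the prefactor is $D^{O(e)}$. \qed

\appendix

\section{Omitted proof from Section~\ref{sec:main}}\label{sec:pca}

\begin{fact}\label{fact:svd}
Let $A$ be an $a\times b$ matrix of rank at most $k\le\min(a,b)$, and let $Z$ have independent standard Gaussian entries. Let $P$ project onto the top $k$ right singular vectors of $X=A+Z$. With probability $1-O(e^{-L})$,
\[
\|A(\Id-P)\|^2=O\big(L(\sqrt{ab}+b)\big).
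\]
\end{fact}
\begin{proof}
Let $\Pi$ be an orthogonal projection of rank $k$ with $\Pi A=A$. Then
\[
X^\top X-(a-k)\Id=(\Pi X)^\top(\Pi X)+\big(Z^\top(\Id-\Pi)Z-(a-k)\Id\big).
\]
An $a'\times b$ standard Gaussian matrix $Z'$ satisfies $\|Z'^\top Z'-a'\Id\|=O(\sqrt{a'(b+L)}+b+L)$ with probability $1-2e^{-L}$ \cite[Theorem 4.6.1]{Ver18}. So the last term of the display has norm $O(L(\sqrt{ab}+b))$, and $\|\Pi Z\|^2=O(Lb)$. Apply Fact~\ref{fact:weyl} and use $A=\Pi X-\Pi Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Let $A$ be the $n\times d$ matrix with rows $\mu_{\ell(j)}$, and write the views as $A+Z$ and $A+Z'$. The hypothesis gives $k\sqrt{d/n}\le\Delta^2/\sqrt K$ and $kd/n\le\Delta^4/(Kk)$.

\emph{Case 1: $\Delta^2\le k\sqrt K$.} Use the span of the top $k$ right singular vectors of $A+Z$. Each mean occupies at least $n/k$ rows of $A$. By Fact~\ref{fact:svd}, its squared distance from this span is
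\[
O\big(L(k\sqrt{d/n}+kd/n)\big)=O(L\Delta^2/\sqrt K)\le\Delta^2/16.
\]
So the projected means are $\Delta/2$-separated.

\emph{Case 2: $\Delta^2>k\sqrt K$.} Let $P$ project $\R^n$ onto the top $k$ left singular vectors of $A+Z$, and use the row space of $P(A+Z')$.

A difference $\delta$ of two distinct means equals $A^\top w$, where $w$ is the difference of the uniform distributions on the two label classes. Thus $\|w\|^2\le2k/n$. By Fact~\ref{fact:svd} applied to $A^\top$,
\[
\|\delta-A^\top Pw\|^2=O\big(L(k\sqrt{d/n}+k)\big)=O(L\Delta^2/\sqrt K)\le\|\delta\|^2/16.
\]
The chosen subspace contains $y=A^\top Pw+Z'^\top Pw$. Given $P$, the second term is a spherical Gaussian with variance at most $2k/n$. So with high probability $\ip{y,\delta}\ge\|\delta\|^2/2$ and $\|y\|^2=O(\|\delta\|^2+Lkd/n)$. The squared length of the projection of $\delta$ is therefore at least
\[
\frac{\ip{y,\delta}^2}{\|y\|^2}=\Omega\Big(\min\Big\{\Delta^2,\ \frac{\Delta^4n}{Lkd}\Big\}\Big)=\Omega(k\sqrt K).\qedhere
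\]
\end{proof}

\end{document}
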